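# When does a low rank splitting beat the semidefinite bound for random binary quadratic programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower bound for a binary quadratic program can be obtained by minimizing a negative semidefinite part of rank $k$ exactly and bounding the remainder by semidefinite programming. We determine the two leading terms of the best such bound, and of the spectral bound of Lu, Wang and Xing, for an $n\times n$ matrix from the Gaussian orthogonal ensemble and $k\le n^\alpha$, where $\alpha<1$ is fixed. With probability tending to one, the spectral bound is strictly worse than the plain semidefinite bound from $k=1$ up to $k\approx2.13\,n^{2/5}$, and better afterwards. No splitting gains more than $o(n^{3/5})$ over the semidefinite bound before $k\approx0.34\,n^{2/5}$. Beyond this threshold a multiple of a spectral projector gains at least order $n^{3/5}$, and it is asymptotically optimal among all splittings.

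**Keywords** Quadratic integer programming · Lower bound · Semidefinite relaxation · Random matrix

## 1 Introduction

We study lower bounds for the problem
$$\gamma(Q)=\min\{x^TQx:\ x\in\{-1,1\}^n\},\tag{QIP}$$
where $Q$ is real and symmetric. The standard one is the semidefinite bound
$$\beta(Q)=\min\{\langle Q,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}.$$

Allemand et al. [1] solved (QIP) in polynomial time when $Q\preceq0$ has fixed rank. Halikias et al. [6] applied this to a rank $k$ part of the spectral decomposition of a general $Q$, obtaining bounds $\gamma_0\le\gamma_1\le\cdots$. Lu, Wang and Xing [9] added the semidefinite bound $d_k\ge0$ of the discarded tail.

Their sequence $b_k=\gamma_k+d_k$ starts at $b_0=\beta(Q)$. In the random example of [9, Table 1], its first values are
$$-438.7,\quad-447.9,\quad-449.0,\quad-449.0,\quad-432.6.$$
So the additional work first makes the bound worse. We ask whether this is typical, how long it lasts, and what a better choice of the low rank part could achieve. The last question concerns
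$$\Gamma_k=\sup\{\gamma(P)+\beta(Q-P):\ P\preceq0,\ \operatorname{rank}P\le k\},$$
where $P$ may depend on $Q$ in any way. We have $b_k\le\Gamma_k\le\gamma(Q)$. Adding a diagonal matrix $D$ to $Q$ just adds $\operatorname{tr}D$ to $\Gamma_k$, so $\Gamma_k$ also dominates the diagonally reformulated bounds of [6].

We answer these questions for the Gaussian orthogonal ensemble (GOE). The entries $Q_{ij}$, $i\le j$, are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. Put
$$r=\frac52\Big(\frac{4n}{15\pi}\Big)^{2/5}\approx0.932\,n^{2/5},\qquad \omega=\frac5{2r},\qquad \kappa=\frac kr .$$
Fix $\alpha\in(1/2,1)$. We prove that with probability tending to one, uniformly for $k\le n^\alpha$,
$$b_k=-2n+(1+o(1))\,n\omega\,\Phi(\kappa),\qquad \Gamma_k=-2n+(1+o(1))\,n\omega\,\Psi(\kappa).$$
Here
$$\Phi(\kappa)=\frac57\Big[(1+\kappa^{5/3})^{7/5}-\kappa^{7/3}\Big]-\frac2\pi\kappa^{2/3},\tag{1}$$
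and $\Psi$ is given by a concave maximization in two real variables. The function $\Psi$ is constant up to $\kappa_0\approx0.368$. The function $\Phi$ decreases up to $\kappa_1\approx0.551$ and regains its initial value at $\kappa_2\approx2.29$. We also determine each increment $b_{k+1}-b_k$ for bounded $\kappa$, which shows that the loss begins at $k=1$.

The case $k=0$ is known. Montanari and Sen [13] proved $\beta(Q)=-2n+o(n)$ by normalizing the rows of a matrix of extreme eigenvectors, and Lemma 4 starts from their idea. Hastings [7] and Aspelmeier and Moore [2] predicted the scale $n^{2/5}$ for the rank of the optimal $X$. The closest work is [15], which determines this rank and the first correction to $\beta$ for orthogonally invariant matrices with a regular spectral edge. Theorem 1 is a formula of that kind, proved here because our edges have an atom or a jump. The main new step is Theorem 2, which controls $\gamma(P)+\beta(Q-P)$ for all $P$ at once, although $Q-P$ need not be orthogonally invariant.

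Section 2 treats the low rank term and the limit functions. Section 3 treats the semidefinite term. The best splitting is found in Sect. 4, and the sequence $b_k$ is analyzed in Sect. 5. Numerical values are given in Sect. 6.

## 2 Spectral decomposition of a random instance

Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $Q$. The matrix $U=[v_1,\dots,v_n]$ of eigenvectors can be taken Haar distributed and independent of them. Define
$$\Pi_k=\sum_{j\le k}v_jv_j^T,\qquad P_k=\sum_{j\le k}(\lambda_j-\lambda_{k+1})v_jv_j^T,\qquad R_k=Q-P_k-\lambda_{k+1}I\succeq0 .$$
The quantities of [9] are $\gamma_k=\gamma(P_k)+n\lambda_{k+1}$ and $d_k=\beta(R_k)$. Hence
$$b_k=\gamma(P_k)+\beta(Q-P_k).$$

We write $\ell=\log n$, and $\tilde O$ hides powers of $\ell$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Such events may be intersected over all $k$. To prove an estimate uniformly in $k\le n^\alpha$, it is therefore enough to consider sequences $k(n)$ along which $\kappa$ converges in $[0,\infty]$.

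Put $\varepsilon_j=\lambda_j-\lambda_1$ and $M=Q-\lambda_1I\succeq0$. By eigenvalue rigidity [5], with probability tending to one every $\lambda_j$ is within $n^{-0.65}$ of the $j/n$ quantile of the density $\sqrt{4-x^2}/(2\pi)$. Since $\omega=(3\pi r/2n)^{2/3}$, this gives $n\lambda_1=-2n+o(n\omega)$ and
$$\varepsilon_j=(1+o(1))\,\omega\,(j/r)^{2/3}+o(\omega)\quad(j\le n/\ell),\qquad c\,(j/n)^{2/3}\le\varepsilon_j\le5\quad(j\ge r),\tag{2}$$
with a constant $c>0$. The integral of $1/(2+x)$ against this density is $1$, so also
$$\frac1n\sum_{j>K}\frac1{\varepsilon_j+\eta}=1+o(1)\qquad\text{if } r\le K=o(n),\ \ 0\le\eta=o(1).\tag{3}$$
From now on we fix such eigenvalues, and only $U$ is random.

**Lemma 1** [10, 11]

(a) *Let $\phi$ be $L$-Lipschitz on the unit sphere of a Euclidean space of dimension between $n/2$ and $n$. W.o.p., $|\phi(w)-\mathbb E\phi|\le L\ell\sqrt{m/n}$ for all unit vectors $w$ in a uniformly random subspace of dimension $m\ge1$.*

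(b) *Let $\Omega\subseteq O(n)$ have relative measure greater than $2e^{-c'nt^2}$ in each component of $O(n)$, where $c'>0$ is an absolute constant. Then $U$ is within Frobenius distance $t$ of $\Omega$ with probability at least $1-2e^{-c'nt^2}$.*

Part (a) is Lévy's inequality on a $1/n$-net, and part (b) is concentration of measure on $SO(n)$.

**Lemma 2** *W.o.p., $\gamma(P)=-(2/\pi+o(1))\,n\|P\|$ for every $P\preceq0$ whose range lies in the span of the first $\lfloor n^\alpha\rfloor+1$ eigenvectors.*

*Proof* The function $\|w\|_1/\sqrt n$ is $1$-Lipschitz, with mean $\sqrt{2/\pi}+o(1)$ on the sphere. By Lemma 1(a), $\|w\|_1^2=(2/\pi+o(1))n\|w\|^2$ on this span. Finally,
$$-\gamma(P)=\max_{x\in\{-1,1\}^n}\|(-P)^{1/2}x\|^2=\max_{\|u\|=1}\|(-P)^{1/2}u\|_1^2 .\qquad\square$$

The semidefinite term will be described by the following function of a symmetric matrix $H$:
$$F(H)=\min_{A\succeq0,\ \operatorname{tr}A=1}\Big\{\langle H,A\rangle+\tfrac12\|A\|_F^2\Big\}=\max_{\mu\in\mathbb R}\Big\{\mu-\tfrac12\|(\mu I-H)_+\|_F^2\Big\}.\tag{4}$$
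The minimizer is the positive part $A=(\mu I-H)_+$, with $\mu$ chosen so that $\operatorname{tr}A=1$. For a vector $h$ we write $F(h)=F(\operatorname{diag}h)$. This function is symmetric, concave and nondecreasing in $h$.

For a function $h$ on $[0,\infty)$ let
$$\mathcal F(h)=\max_\mu\Big\{\mu-\frac54\int_0^\infty(\mu-h(s))_+^2\,ds\Big\}.$$
We only use piecewise continuous $h$ that equal $s^{2/3}$ for large $s$. Since $r\omega=5/2$, the right side of (4) for the vector $(\omega h(j/r))_j$ is $\omega$ times a Riemann sum approximation to $\mathcal F(h)$. Define
$$\Phi(\kappa)=\mathcal F\big(\max(s,\kappa)^{2/3}\big)-\frac2\pi\kappa^{2/3},\qquad 
\Psi(\kappa)=\max_{\tau\ge0}\Big\{\mathcal F\big(s^{2/3}+\tau1_{s\le\kappa}\big)-\frac2\pi\tau\Big\},$$
$$w(\kappa)=\tfrac52\,\kappa\,\big[(1+\kappa^{5/3})^{2/5}-\kappa^{2/3}\big].$$

**Lemma 3**

(a) *Formula (1) holds. The function $w$ increases strictly from $0$ to $1$. If $w(\kappa_1)=2/\pi$, then $\Phi$ decreases strictly on $[0,\kappa_1]$ and increases strictly afterwards. The equation $\Phi(\kappa)=\Phi(0)=5/7$ has one positive root $\kappa_2$.*

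(b) *Let $\kappa_0\in(0,1)$ solve $\frac52\kappa-\frac32\kappa^{5/3}=\frac2\pi$. Then $\Psi(\kappa)=5/7$ for $\kappa\le\kappa_0$, and $\Psi(\kappa)>5/7$ for $\kappa>\kappa_0$.*

(c) *For $\kappa>0$, we have $(1-\frac2\pi)\kappa^{2/3}\le\Phi(\kappa)<\Psi(\kappa)\le(1-\frac2\pi)\kappa^{2/3}+\frac57$.*

*Proof* The maximizer $\mu$ in $\mathcal F(h)$ is the unique solution of $\frac52\int(\mu-h)_+=1$. The function $\tau\mapsto\mathcal F(h+\tau1_{s\le\kappa})$ is concave and differentiable, and its derivative at $0$ is
$$\frac52\int_0^\kappa(\mu-h)_+\,ds.\tag{5}$$

(a) Let $t=\kappa^{2/3}$ and $h=\max(s^{2/3},t)$. For $\mu\ge t$ the expression maximized in $\mathcal F(h)$ is $\mu(1+t^{5/2})-\frac27\mu^{7/2}-\frac57t^{7/2}$. Hence $\mu^{5/2}=1+t^{5/2}$. This gives (1), and shows that (5) equals $w(\kappa)$ and that $d\Phi/dt=w(\kappa)-2/\pi$. With $a=\kappa^{-5/3}$ we have $w=\frac52((1+a)^{2/5}-1)/a$, which decreases strictly in $a$ from $1$ to $0$.

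(b) For $h=s^{2/3}$ we have $\mu=1$. Then (5) equals $\frac52\kappa-\frac32\kappa^{5/3}$ for $\kappa\le1$ and equals $1$ for $\kappa\ge1$. Concavity gives the claim.

(c) The first inequality follows from $\mathcal F(h)\ge\inf h$, and the second from the choice $\tau=t$. For the third, use $\mathcal F(s^{2/3}+\tau1_{s\le\kappa})\le\frac57+\min(\tau,t)$. The bound with $\tau$ is monotonicity. The bound with $t$ follows by dropping the integral over $[0,\kappa]$ and using $(s+\kappa)^{2/3}\le s^{2/3}+t$. □

The last estimate also shows that a maximizing $\tau$ in $\Psi(\kappa)$ is at most $\frac\pi2\kappa^{2/3}$, and that $\Psi$ is continuous.

## 3 Semidefinite bounds for the tail

Given $k\le n^\alpha$, set
$$\rho=\max(k,r),\qquad K=\lceil\rho\ell\rceil,\qquad \Delta=n^{1/3}\rho^{2/3}.$$
Then $\Delta$ has the order of $n\omega\Psi(\kappa)$, and $\tilde O(\rho)=o(\Delta)$. Let $V=[v_1,\dots,v_K]$ and $\Lambda=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_K)$. For $K\times K$ matrices define
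$$\mathcal A=\{A\succeq0:\ \operatorname{tr}A=1,\ \|A\|\le\ell/\rho\},\qquad Y_A=\sqrt n\,VA^{1/2}.$$
The next lemma turns $Y_A$ into a feasible solution. It holds for all $A$ simultaneously, so $A$ may later depend on $Q$ and $P$.

**Lemma 4** *W.o.p., for every $A\in\mathcal A$ there is an $n\times K$ matrix $Y$ with unit rows such that*
$$\langle M,YY^T\rangle\le(1+o(1))\,n\Big(\langle\Lambda,A\rangle+\tfrac12\|A\|_F^2\Big)+o(\Delta).\tag{6}$$
*All rows of $Y-Y_A$ have norm at most $3\ell$, and all but $\tilde O(\rho)$ exceptional rows have norm at most $2/\ell$.*

*Proof* **Step 1: a fixed $A$.** Let $y_i$ be the rows of $Y_A$ and put $\xi_i=\|y_i\|^2-1$. Each row of $U$ is uniform on the sphere. Therefore
$$\mathbb E\xi_i=0,\qquad \mathbb E\xi_i^2=\frac{2n}{n+2}\Big(\|A\|_F^2-\frac1n\Big)\le2\|A\|_F^2,$$
and Lemma 1(a) gives $\max_i|\xi_i|=\tilde O(\rho^{-1/2})$ w.o.p. By Markov's inequality, $\sum_i\xi_i^2\le2(1+1/\ell)n\|A\|_F^2$ with probability at least $1/(\ell+1)$.

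Condition on a $V$ with these two properties. The matrix $N=-\frac12\operatorname{diag}(\xi)Y_A$ satisfies
$$\|N\|_F^2\le(\tfrac12+o(1))\,n\|A\|_F^2=\tilde O(n/\rho),\qquad \|N\|=\tilde O(\sqrt n/\rho).\tag{7}$$

Let $G=\sum_jc_jv_jv_j^T$, where $c_j=1$ for $j\le K$ and $c_j=\bar c/(\varepsilon_j+1/\ell)$ for $j>K$. Choose $\bar c$ so that the $c_j$ with $j>K$ have mean $1$. By (3), $\bar c=1+o(1)$. The vectors $v_j$, $j>K$, form a Haar basis of the orthogonal complement of the range of $V$. Lemma 1(a) with $m=1$ and polarization thus give, w.o.p. for fixed vectors $a,b$,
$$a^T(G-I)b=\tilde O(n^{-1/2})\|a\|\|b\|.$$
By (7), the rows $z_i$ of $(G-I)N$ satisfy
$$\|z_i\|^2=\tilde O(\|N\|_F^2/n)=\tilde O(1/\rho),\qquad \langle z_i,y_i\rangle=e_i^T(G-I)Ny_i=\tilde O(1/\rho).$$
Row $i$ of $Y_A+GN$ is $(1-\xi_i/2)y_i+z_i$, so its squared norm is $1+\tilde O(1/\rho)$. Moreover,
$$\|M^{1/2}(Y_A+GN)\|_F^2=\|\Lambda^{1/2}(\sqrt nA^{1/2}+V^TN)\|_F^2+\sum_{j>K}\varepsilon_jc_j^2\|N^Tv_j\|^2 .$$
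Since $\varepsilon_K=o(1)$, the first term is at most $(1+o(1))n\langle\Lambda,A\rangle+o(1)\|N\|_F^2$. The numbers $\varepsilon_jc_j^2$, $j>K$, are $O(\ell)$ and have mean at most $\bar c$. By Lemma 1(a), applied to each column of $N$, the second term is w.o.p. at most $(1+o(1))\|N\|_F^2$.

Let $Y$ be $Y_A+GN$ with its rows normalized. The normalization has squared Frobenius size $\tilde O(n/\rho^2)=o(\Delta)$. Hence $Y$ satisfies (6), and
$$\|Y\|\le2\sqrt{n\ell/\rho},\qquad\text{all rows of }Y-Y_A\text{ have norm at most }1/\ell.\tag{8}$$
Let $\Omega_A$ be the set of $U$ for which some $Y$ with unit rows satisfies (6) and (8), with the error terms just obtained. It has measure at least $1/(2\ell)$. It is invariant under $v_n\mapsto-v_n$, so it has the same measure in both components of $O(n)$.

**Step 2: all $A$.** Take a $1/n$-net of $\{A^{1/2}:A\in\mathcal A\}$ in the Frobenius norm, with at most $(3n)^{K^2}$ points. Apply Lemma 1(b) with $t=K\ell/\sqrt n$. The failure probability for one point is at most $2e^{-c'K^2\ell^2}$. So w.o.p., for every point of the net there is $U'\in\Omega_A$ with $\|U-U'\|_F\le t$.

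Use the matrix $Y$ that belongs to $U'$. When $U'$ is replaced by $U$, the number
$$\|M^{1/2}Y\|_F=\|\operatorname{diag}(\varepsilon)^{1/2}U^TY\|_F$$
changes by at most $\sqrt5\,t\|Y\|=\tilde O(\sqrt\rho)$. The matrix $Y_A$ changes by at most $t\sqrt{n\ell/\rho}=\tilde O(\sqrt\rho)$ in Frobenius norm. Passing from the net to an arbitrary $A$ changes $Y_A$ by a further $n^{-1/2}$, and the right side of (6) by $O(1)$. Thus (6) persists, and only $\tilde O(\rho)$ rows of $Y_A$ move by more than $1/\ell$.

Finally, the bound on $\xi_i$ for $A=I/K$ shows that w.o.p. all rows of $\sqrt nV$ have squared norm at most $2K$. All rows of every $Y_A$ then have norm at most $2\ell$. □

For matrices with the same eigenvectors as $Q$, a dual solution matches this construction.

**Theorem 1** *Fix $C\ge1$. Let $h\in\mathbb R^n$ be independent of $U$, with $|h_j|\le C\omega$ for $j\le Cr$ and $h_j=\varepsilon_j$ for $j>Cr$. Then w.o.p. the matrix $M_h=\sum_jh_jv_jv_j^T$ satisfies*
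$$\beta(M_h)=nF(h)+o(n\omega).$$

*Proof* Let $p_j=(\mu-h_j)_+$ with $\sum_jp_j=1$, and put $\sigma^2=\frac12\sum_jp_j^2$. Then $F(h)=\mu-\sigma^2$. The numbers $\mu$, $\max_jp_j$ and $\sigma^2$ are $O(\omega)$, and $p$ is supported on the first $O(r)$ indices.

For the upper bound, apply Lemma 4 with $\rho=r$ and $A=\operatorname{diag}p$. We have $\|Y-Y_A\|_F^2=o(n)$ and $\|M_h-M\|=O(\omega)$. Therefore
$$\langle M_h-M,YY^T\rangle=n\sum_j(h_j-\varepsilon_j)p_j+o(n\omega).$$
Adding (6) gives $\beta(M_h)\le nF(h)+o(n\omega)$.

For the lower bound we take $K=\lfloor\sqrt n\rfloor$ instead, and again $V=[v_1,\dots,v_K]$. Realize $V=Z(Z^TZ)^{-1/2}$, where $Z$ has independent standard Gaussian rows $g_i\in\mathbb R^K$. Let $D$ be the diagonal matrix with entries
$$D_i=\tfrac12\sum_jp_j(g_{ij}^2-1).$$
By Bernstein's inequality, w.o.p. $\|D\|=\tilde O(\sqrt\omega)$, $\operatorname{tr}D=\tilde O(\sqrt{n\omega})$ and $\max_i\|g_i\|^2\le2K$. Direct computation gives
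$$\mathbb E\,D_ig_ig_i^T=\operatorname{diag}(p_j),\qquad \mathbb E\,D_i^2g_ig_i^T=\sigma^2I+2\operatorname{diag}(p_j^2).$$
Truncate at the preceding bounds and apply the matrix Bernstein inequality [17]. For $q=0,1,2$, the average of the matrices $D_i^qg_ig_i^T$ is w.o.p. within $\tilde O(\omega^{q/2}n^{-1/4})$ of its mean in operator norm. Since $\sqrt\omega$ has order $n^{-1/5}$, it follows that
$$V^TDV=\operatorname{diag}(p_j)+o(\omega),\qquad V^TD^2V=\sigma^2I+o(\omega).\tag{9}$$

Condition on $Z$ and put $G=\sum_{j>K}\varepsilon_j^{-1}v_jv_j^T$. We claim that w.o.p.
$$\|G^{1/2}DG^{1/2}\|=o(1),\qquad V^TDGDV\preceq(1+o(1))\,V^TD^2V.\tag{10}$$

For the first claim, divide the indices $j>K$ into the $O(\ell)$ blocks $(2^aK,2^{a+1}K]$. The mean of $u^TDu$ over unit vectors orthogonal to $V$ is $\tilde O(\sqrt{\omega/n})$. By Lemma 1(a), the compression of $D$ to the span of blocks $0,\dots,b$ has norm $\tilde O(\sqrt{\omega2^bK/n})$. By (2), for $a\le b$ the block $(a,b)$ of $G^{1/2}DG^{1/2}$ has norm
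$$\tilde O\big(\sqrt\omega\,(2^bK/n)^{1/6}(2^aK/n)^{-1/3}\big)=\tilde O(n^{-1/30}).$$
Summing over the blocks proves the first claim.

For the second, consider the range of $(I-VV^T)DV$. In the basis $(v_j)_{j>K}$ it is a uniformly random subspace of dimension at most $K$. The function $\|G^{1/2}u\|$ is $O(n^{1/6})$-Lipschitz, and its mean is at most $1+o(1)$ by (3). Lemma 1(a) bounds its deviation on this subspace by $\tilde O(n^{1/6-1/4})$. This proves (10).

Fix $\delta>0$ and let $\theta=F(h)-\delta\omega$. Since $\theta=o(\varepsilon_K)$, (10) shows that the compression of $M_h+D-\theta I$ to the orthogonal complement of $V$ is positive definite, with inverse at most $(1+o(1))G$. By (9) and (10), its Schur complement is at least
$$\operatorname{diag}(h_j+p_j)_{j\le K}-(\theta+\sigma^2+o(\omega))I\ \succeq\ (\delta\omega-o(\omega))I .$$
Hence $M_h+D\succeq\theta I$, and $\beta(M_h)\ge n\theta-\operatorname{tr}D$. As $\delta$ is arbitrary, the theorem follows. □

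## 4 The best splitting

For an $n\times k$ matrix $B$ with rows $B_i$, let $\nu(B)=\max_{x\in\{-1,1\}^n}\|B^Tx\|^2$. Let $B_S$ be $B$ with the rows outside $S$ set to zero.

**Lemma 5**

(a) *If $S$ and $J$ are disjoint, then $\nu(B_{S\cup J})\ge\nu(B_S)+\nu(B_J)$.*

(b) [14] *If all rows of $Y$ have norm at most $1$, then $\|B^TY\|_F^2\le\frac\pi2\nu(B)$.*

*Proof* For (a), join two maximizers with the better relative sign. Part (b) is Nesterov's $\pi/2$ theorem, applied to the feasible matrix obtained by raising the diagonal entries of $YY^T$ to $1$. □

**Theorem 2** *For the GOE, with probability tending to one, uniformly for $0\le k\le n^\alpha$,*
$$\Gamma_k=-2n+(1+o(1))\,n\omega\,\Psi(k/r).$$
*To this accuracy the supremum is attained by $P=-t\,\Pi_k$ for a suitable $t\ge0$.*

*Proof* We first prove the lower bound. If $\kappa$ is bounded, take $P=-\tau\omega\Pi_k$ with $\tau$ optimal in $\Psi(\kappa)$, and apply Lemma 2, Theorem 1 and (2). If $\kappa\to\infty$, take $P=-\varepsilon_{k+1}\Pi_k$. Then $M-P\succeq\varepsilon_{k+1}I$, so the bound is at least $n\lambda_1+(1-\frac2\pi+o(1))n\varepsilon_{k+1}$. This suffices by Lemma 3(c).

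For the upper bound, the case $k=0$ is Theorem 1. Let $k\ge1$, assume the event of Lemma 4, and write an arbitrary $P$ as $-BB^T$. We must show that
$$E:=\beta(M+BB^T)-\nu(B)\le n\omega\Psi(\kappa)+o(\Delta).\tag{11}$$
The difficulty is that $B$ may be concentrated on the exceptional rows of Lemma 4, which themselves depend on $B$. We remove such rows in rounds.

**Step 1: very long rows.** Suppose that $k+1$ rows of $B$ have norm greater than $n$. Their normalized Gram matrix is singular, so two of them satisfy $|\langle B_i,B_j\rangle|\ge n^2/k$. Lemma 5(a) gives $\nu(B)\ge\|B\|_F^2+2n^2/k$. The choice $X=I$ then yields $E\le5n-2n^2/k<0$.

We may therefore assume that the set $S_0$ of rows of norm at most $n$ misses at most $k$ indices. Note that $\nu(B_{S_0})\le n^4$.

**Step 2: two test matrices.** Let $m=\lceil\rho/\ell\rceil$. For a set $S$ of rows, put
$$W=V^TB_SB_S^TV,\qquad H=\Lambda+W,$$
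and let $t$ be the $m$-th largest eigenvalue of $W$. Let $A_1$ be $1/m$ times the projector onto the top $m$ eigenvectors of $W$. Raise the $m$ smallest eigenvalues of $H$ to the $m$-th one, and let $A_2$ be the minimizer in (4) for the resulting matrix. The $m$ largest eigenvalues of $A_2$ are equal, so $\|A_2\|\le1/m$. Hence $A_1,A_2\in\mathcal A$. We claim that
$$\langle W,A_1\rangle\ge t,\qquad \langle H,A_2\rangle+\tfrac12\|A_2\|_F^2\le F_t:=F\big((\varepsilon_{j+2m}+t1_{j\le k})_{j\le K-2m}\big).\tag{12}$$

The first inequality is clear. For the second, choose a subspace of dimension $K-2m$ orthogonal to the bottom $m$ eigenvectors of $H$ and to the top $m$ eigenvectors of $W$. Denote compressions to it by a prime. Restricting the support of $A$ in (4) can only increase the minimum, so the left side is at most $F(\Lambda'+W')$.

By Lidskii's theorem [3, Chap. III], the spectrum of $\Lambda'+W'$ majorizes $\lambda^\uparrow(\Lambda')+\lambda^\downarrow(W')$, where arrows indicate the ordering. Since $F$ is symmetric and concave,
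$$F(\Lambda'+W')\le F\big(\lambda^\uparrow(\Lambda')+\lambda^\downarrow(W')\big).$$
Interlacing gives $\lambda_j^\uparrow(\Lambda')\le\varepsilon_{j+2m}$. The matrix $W'$ has rank at most $k$ and norm at most $t$. This proves (12).

**Step 3: removing rows.** Start with $S=S_0$. Let $Y_1,Y_2$ be given by Lemma 4 for $A_1,A_2$, and let $J$ be the set of their exceptional rows in $S$. Stop if
$$\nu(B_S)\le1\qquad\text{or}\qquad\nu(B_J)\le\ell^{-4}\nu(B_S).$$
Otherwise replace $S$ by $S\setminus J$, recompute everything, and repeat.

By Lemma 5(a), each round multiplies $\nu(B_S)$ by at most $1-\ell^{-4}$. There are thus $O(\ell^5)$ rounds, and the final set satisfies $|S^c|=\tilde O(\rho)=o(\Delta)$.

Write $\nu=\nu(B_S)$ for this set. Apply Lemma 5(b) separately on $S\setminus J$ and on $J$. For $a=1,2$ this gives
$$\|B_S^T(Y_a-Y_{A_a})\|_F\le\sqrt{\pi/2}\,\Big(\frac2\ell\sqrt\nu+3\ell\sqrt{\nu(B_J)}\Big)=O(\sqrt\nu/\ell+\ell).$$
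Also $\|B_S^TY_a\|_F^2\le\frac\pi2\nu$ and $\|B_S^TY_{A_a}\|_F^2=n\langle W,A_a\rangle$. Consequently
$$\|B_S^TY_a\|_F^2=n\langle W,A_a\rangle+o(\nu+\Delta).\tag{13}$$
Taking $a=1$ and using (12), we obtain
$$\nu\ge\tfrac2\pi\,nt-o(\nu+\Delta).\tag{14}$$

**Step 4: a feasible solution.** Let $X$ agree with $Y_2Y_2^T$ on $S\times S$ and with the identity elsewhere. Then $X$ is feasible, and
$$\langle M,X\rangle\le\big(\|M^{1/2}Y_2\|_F+\sqrt{5|S^c|}\big)^2+5|S^c|,$$
$$\langle BB^T,X\rangle=\|B_S^TY_2\|_F^2+\sum_{i\notin S}\|B_i\|^2 .$$
By Lemma 5(a), $\nu(B)\ge\nu+\sum_{i\notin S}\|B_i\|^2$, so the removed rows cancel in $E$.

Equal weights on the indices $k+1,\dots,k+\lceil\rho\rceil$ in (4) show that $nF_t=O(\Delta)$, uniformly in $t$. Combining (6), (12) and (13) gives
$$E\le nF_t-\nu+o(\nu+\Delta).$$
If $\nu/\Delta$ exceeds a large constant, then $E<0$. Otherwise (14) gives $t=O(\Delta/n)$ and
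$$E\le n\big(F_t-\tfrac2\pi t\big)+o(\Delta).\tag{15}$$

If $\kappa$ is bounded, then $m=o(r)$ and $\tau=t/\omega$ is bounded. By (2), $F_t=\omega\,\mathcal F(s^{2/3}+\tau1_{s\le\kappa})+o(\omega)$, and (11) follows.

If $\kappa\to\infty$, use equal weights on $\lceil\sqrt{kr}\rceil$ consecutive indices, starting either at $1$ or at $k+1$. This gives $F_t\le\min(t,\varepsilon_k)+o(\varepsilon_k)$. Then (15) is at most $(1-\frac2\pi+o(1))n\varepsilon_k$, and (11) follows from Lemma 3(c). □

**Corollary 1** *Fix $\delta>0$. With probability tending to one, $\Gamma_k-\beta(Q)=o(n^{3/5})$ for all $k\le\kappa_0r$, and $\Gamma_k-\beta(Q)\ge c_\delta n^{3/5}$ for all $k\ge(\kappa_0+\delta)r$, where $c_\delta>0$.*

*Proof* Use Theorem 2, Lemma 3(b), and the fact that $\Gamma_k$ is nondecreasing with $\Gamma_0=\beta(Q)$. □

## 5 The improved lower bound

We return to the splitting of [9].

**Theorem 3** *For the GOE, with probability tending to one, uniformly for $0\le k\le n^\alpha$,*
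$$\gamma_k+d_k=-2n+(1+o(1))\,n\omega\,\Phi(k/r).$$

*Proof* Lemma 2 gives $\gamma(P_k)=-(\frac2\pi+o(1))n\varepsilon_{k+1}$, so
$$\gamma_k=n\lambda_1+\big(1-\tfrac2\pi+o(1)\big)n\varepsilon_{k+1}.\tag{16}$$
If $\kappa$ is bounded, apply Theorem 1 to $M-P_k$, whose eigenvalues are $\max(\varepsilon_j,\varepsilon_{k+1})$. If $\kappa\to\infty$, use $\gamma_k\le b_k\le\Gamma_k$ together with (16), Theorem 2 and Lemma 3(c). □

For small $k$ the error in Theorem 3 may exceed $|b_k-b_0|$. The next result resolves every single step.

**Theorem 4** *Fix $C>0$. For the GOE, with probability tending to one, uniformly for $0\le k\le Cr$,*
$$b_{k+1}-b_k=n(\lambda_{k+2}-\lambda_{k+1})\Big(w(k/r)-\frac2\pi+o(1)\Big).$$

*Proof* Put $g=\lambda_{k+2}-\lambda_{k+1}>0$ and $\Pi=\Pi_{k+1}$, so that $P_{k+1}=P_k-g\Pi$.

By Lemma 2, $x^T\Pi x\le(\frac2\pi+o(1))n$ for every binary $x$. If $k\ge1$, a minimizer for $P_k$ satisfies
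$$x^T\Pi x\ge-\gamma(P_k)/\|P_k\|=(\tfrac2\pi+o(1))n.$$
If $k=0$, every $x$ minimizes $P_0=0$, and we choose one that maximizes $x^T\Pi x$. In both cases
$$\gamma(P_{k+1})-\gamma(P_k)=-(\tfrac2\pi+o(1))\,ng.$$

Let $X_j$ be optimal for $\beta(Q-P_j)$, where $j\in\{k,k+1\}$. Then
$$g\langle\Pi,X_{k+1}\rangle\le\beta(Q-P_{k+1})-\beta(Q-P_k)\le g\langle\Pi,X_k\rangle.$$
For a fixed real $\tau$ of either sign,
$$\tau\omega\langle\Pi,X_j\rangle\ge\beta(Q-P_j+\tau\omega\Pi)-\beta(Q-P_j).$$
By Theorem 1, the right side equals $n\omega[\mathcal F(h+\tau1_{s\le\kappa})-\mathcal F(h)+o(1)]$, where $h=\max(s,\kappa)^{2/3}$. Let $n\to\infty$, and then let $\tau\to0$ from both sides. The derivative (5) is $w(\kappa)$, so $\langle\Pi,X_j\rangle=n(w(\kappa)+o(1))$. Adding the two increments completes the proof. □

The proof identifies the cause of the loss. A binary minimizer of the low rank term puts a fraction $2/\pi$ of its squared norm on the first $k+1$ eigenvectors. The semidefinite solution of the tail puts a fraction $w(\kappa)$ there. The bound falls as long as the first fraction is the larger one.

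**Corollary 2** *Fix $\delta>0$. With probability tending to one, the following hold simultaneously:*

- *$b_{k+1}<b_k$ for $0\le k\le(\kappa_1-\delta)r$;*
- *$b_k<\beta(Q)$ for $1\le k\le(\kappa_2-\delta)r$;*
- *$b_k>\beta(Q)$ for $(\kappa_2+\delta)r\le k\le n-1$.*

*Proof* The first statement follows from Theorem 4 and Lemma 3(a). Used with $\delta=\kappa_1/2$, it gives the second for $k\le\kappa_1r/2$. Theorem 3 gives the rest of the second statement, and the third for $k\le\sqrt n$. For larger $k$, the monotonicity of $\gamma_k$ [6, 9] and (16) give $b_k\ge\gamma_k\ge\gamma_{\lfloor\sqrt n\rfloor}>\beta(Q)$. □

**Remark** The point where the tail term vanishes follows from known results. We have $d_k=0$ exactly when some feasible $X$ has its range in $\ker R_k$. This kernel is a uniformly random subspace of dimension $k+1$. By [16], the condition amounts to fitting a centered ellipsoid through $n$ Gaussian points in $\mathbb R^{k+1}$. That problem has its sharp threshold at $n\sim k^2/4$ [4, 8, 12]. Hence the first $k$ with $d_k=0$ is $(2+o(1))\sqrt n$ with probability tending to one.

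## 6 Numerical values

The equations of Lemma 3 give $\kappa_0\approx0.368$, $\kappa_1\approx0.551$ and $\kappa_2\approx2.29$. The corresponding ranks are about $0.34\,n^{2/5}$, $0.51\,n^{2/5}$ and $2.13\,n^{2/5}$. Table 1 lists the limits obtained from (16) and Theorems 2 and 3.

**Table 1** Limit of $(\text{bound}+2n)/(n\omega)$ as $k/r\to\kappa$

| $\kappa$ | 0 | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| $\beta(Q)$ | 0.71 | 0.71 | 0.71 | 0.71 | 0.71 | 0.71 |
| $\gamma_k$ | 0 | 0.14 | 0.23 | 0.36 | 0.58 | 0.92 |
| $\gamma_k+d_k$ | 0.71 | 0.53 | 0.51 | 0.53 | 0.67 | 0.96 |
| $\Gamma_k$ | 0.71 | 0.71 | 0.73 | 0.85 | 1.05 | 1.38 |

The instance in [9] has $n=10$, which is too small to test these constants. It does show the same sequence of events: $b_k$ is smallest at $k=2,3$, it passes $b_0$ at $k=4$, and the printed $d_k$ vanishes from $k=5$ on.

## 7 Conclusions

On Gaussian instances, the initial loss of the bound $\gamma_k+d_k$ is typical and lasts for about $2.13\,n^{2/5}$ steps. Replacing $P_k$ by the best multiple $-t\Pi_k$ removes the loss. It needs a single low rank problem, because $\gamma(-t\Pi_k)=t\gamma(-\Pi_k)$, and $t$ can then be optimized within the dual semidefinite program. This bound improves on $\beta(Q)$ at about one sixth of the rank. For $k\le n^\alpha$, no other negative semidefinite matrix of rank at most $k$ gives a better second-order term.

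Two questions remain open. Below $\kappa_0r$ we have shown that the possible gain is $o(n^{3/5})$, but not that it is zero. Our proofs also use orthogonal invariance, so they do not cover other distributions of the entries.
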